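\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\st}{star}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\A}{\mathcal{A}_n}
\newcommand{\V}{\mathcal{V}_n}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\ah}{\hat{\alpha}}

\title{Error Bounds for Riesz Regression\\ Via a One-Observation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automatic debiased machine learning estimates a Riesz representer by Riesz regression.
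Chernozhukov, Newey, Quintas-Mart\'inez and Syrgkanis bounded the mean square error of this estimator in terms of a critical radius and an approximation error.
Their proof relies on Talagrand's concentration inequality, symmetrization, vector contraction and peeling.
We give a short, self-contained proof that uses none of these.
Its main step is an inequality for one observation, which Jensen's inequality extends to the sample.
The same inequality handles weighted Riesz regression with estimated weights.
Examples show where the original statements need qualification.
\end{abstract}

\section{Introduction}

A debiased estimator of a treatment or policy effect requires two learners.
One estimates a regression and the other estimates a Riesz representer $\alpha_0$.
\citet{cnqs2021}, henceforth CNQS, learn $\alpha_0$ by minimizing a quadratic objective over an arbitrary class of functions.
Their central result, Theorem 2.1 there, is a finite sample bound on the mean square error of this Riesz regression.
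It yields their rates for neural nets, and these supply the rate conditions for inference.

The probabilistic part of their proof is a citation of Lemma 11 of \citet{fs2019}.
That lemma takes four steps to prove.
The inequality of \citet{talagrand1996} compares a supremum with its mean.
Symmetrization introduces random signs.
The vector contraction inequality of \citet{maurer2016} removes the loss function.
Peeling then makes the bound uniform over distances from the target.

The main contribution of this paper is a proof without these steps.
We bound the exponential moment of a supremum directly by the Rademacher averages that define the critical radius.
For one observation, the bound holds because two random signs match a prescribed pattern with probability $1/4$.
Jensen's inequality carries it to $n$ observations.
Since the objective is convex, one application at one radius finishes the proof.
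No result from empirical process theory is invoked: the inequalities of Jensen, Markov and Cauchy--Schwarz suffice.
The class remains arbitrary and possibly misspecified, and the confidence level still enters only through an additive term of order $\ln(1/\zeta)/n$.

A second contribution is to treat the weighted extension, Theorem 3.2 of CNQS, by the same inequality.
Both theorems need some care in their statements.
The constant that CNQS call universal depends on a bound for $\alpha_0$, as it does in their proof, and their continuity constant $M$ should be taken at least one.
In the weighted theorem one exponent must be corrected, and weights fitted on the same sample need a further condition.
We show by examples that the printed statements fail without such qualifications.

The four-step argument belongs to the theory of local Rademacher complexities \citep{bbm2005}.
\citet{vdl2026} gives a recent streamlined account, including estimated weights, which is organized around a uniform local concentration inequality.
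Another route goes through the offset processes of \citet{lrs2015}.
On that route \citet{krv2022} replace Talagrand's inequality by a bound derived from an exponential Efron--Stein inequality, and \citet{af2026} use chaining and peeling to analyze aggregation with the Riesz loss.
Every earlier proof we know of a bound of the CNQS form needs a concentration theorem for suprema, followed by separate arguments to reach the Rademacher averages of the function class.

Our exponential inequality also has antecedents.
It is an analogue for bounded variables of the Gaussian inequality of \citet{vitale1996}.
The closest statement we know is by \citet{gm2017}, who bound the same kind of exponential moment, the Shtarkov integral, in terms of Rademacher complexity by means of Talagrand's inequality.
Carrying an arbitrary additive term through an induction on the observations is the device of \citet{mz2003} and \citet{maurer2016} for proving contraction.
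Exponential inequalities are extended from one coordinate to many in a similar spirit by \citet{maurey1991} and \citet{samson2007}.
The passage from a variance bound to an exponential moment is classical \citep[see][]{vanerven2015}, as is the reduction of a convex problem to a sphere \citep[see][]{hp1993}.
What we believe is new is the one-observation comparison, which does the work of concentration, symmetrization and contraction together.

Section \ref{sec:mean} states the error bound and the exponential inequality.
Section \ref{sec:gen} covers generalized regressions.
All proofs are in the Appendix.

\section{Riesz Regression for a Conditional Mean}\label{sec:mean}

\subsection{Parameters and Estimator}

Let $W_1,\ldots,W_n$ be independent copies of an observation $W$ that contains regressors $X$.
Write $\En$ for the sample average, $\|f\|=\sqrt{\E[f(W)^2]}$ and $\|f\|_\infty=\sup_w|f(w)|$.
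The target of inference is $\E[m(W,\gamma_0)]$, where $\gamma_0$ is a regression on $X$ and $m(w,\gamma)$ is linear in $\gamma$.
The Riesz representer $\alpha_0$ is defined by
\begin{equation}\label{eq:riesz}
\E[m(W,h)]=\E[\alpha_0(X)h(X)]\quad\text{for all square integrable } h .
\end{equation}
Given a class $\A$ of functions of $X$, a Riesz regression is any
\[
\ah\in\arg\min_{\alpha\in\A}\En[-2m(W,\alpha)+\alpha(X)^2].
\]

\subsection{Mean Square Error of $\ah$}

For a class $\F$ let $\st(\F)=\{\xi f: f\in\F,\ \xi\in[0,1]\}$ and $m\circ\F=\{m(\cdot,f):f\in\F\}$.
With independent uniform signs $\sigma_i$, independent of the data, define
\[
\R(\F)=\E\sup_{f\in\F}\Big|\frac1n\sum_{i=1}^n\sigma_i f(W_i)\Big|,
\qquad
\R(\F,u)=\R(\{f\in\F:\|f\|\le u\}).
\]
We adopt the usual measurability convention that suprema can be restricted to countable subfamilies.
The critical radius of $\F=\st(\F)$ is the infimum of the $\delta>0$ with $\R(\F,\delta)\le\delta^2$.
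For $u\geq\delta$, rescaling by $\delta/u$ shows that $\R(\F,u)\le(u/\delta)\R(\F,\delta)$.
Hence any upper bound $\delta_n$ on the critical radius satisfies
\begin{equation}\label{eq:scale}
\R(\F,u)\le u\,\delta_n\quad\text{for all }u>\delta_n .
\end{equation}

The following are the two assumptions of CNQS.

\begin{assumption}\label{a:cont}
There is $M>0$ with $\|m(\cdot,h)\|^2\le M\|h\|^2$ for all $h$.
\end{assumption}

\begin{assumption}\label{a:bdd}
The members of $\st(\A-\alpha_0)$ and $\st(m\circ(\A-\alpha_0))$ are bounded by $1$ in absolute value.
\end{assumption}

Let $\alpha_*$ be any nonrandom element of $\A$, for instance a best approximation to $\alpha_0$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:cont} and \ref{a:bdd} hold and that both classes in Assumption \ref{a:bdd} have critical radius at most $\delta_n$.
Put $K=1+\sqrt M+\|\alpha_0\|_\infty$.
Then for each $\zeta\in(0,1)$, with probability at least $1-\zeta$,
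\[
\|\ah-\alpha_0\|\le 5\|\alpha_*-\alpha_0\|+576K\delta_n+12K\sqrt{\frac{\ln(1/\zeta)}{n}} .
\]
In particular, taking $M\ge1$, there is $C$ depending only on a bound for $\|\alpha_0\|_\infty$ such that, with the same probability,
\begin{equation}\label{eq:cnqs}
\|\ah-\alpha_0\|^2\le C\Big(M\delta_n^2+\|\alpha_*-\alpha_0\|^2+\frac{M\ln(1/\zeta)}{n}\Big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:cnqs} is the conclusion of Theorem 2.1 of CNQS.
Their proof absorbs a bound for $\alpha_0$ into its generic constant, and $M\ge1$ appears in the restatement by \citet{cnqs2022}.
Their applications to neural nets and to inference all have bounded $\alpha_0$.
No proof can dispense with either convention.

\begin{example}[The Constant]\label{ex:const}
Let $\Pr(X\in A)=p$ and $0<c\le1/p$. Take
\[
\alpha_0=c1_A,\qquad m(w,h)=\E[\alpha_0(X)h(X)],\qquad \A=\{a1_A:|a-c|\le1\}.
\]
The assumptions hold with $M=c^2p$.
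We may take $\alpha_*=\alpha_0$ and, since both classes are one dimensional, $\delta_n=n^{-1/2}$.
The coefficient of $\ah$ is $cp/\En[1_A]$, truncated to $[c-1,c+1]$.
If $c>1$ and $p=c^{-2}$, then $M=1$ and $n\|\ah-\alpha_0\|^2$ converges in law to $(c^2-1)\chi_1^2$ by the delta method.
So $C$ must grow like $\|\alpha_0\|_\infty^2$, which is the order given by Theorem \ref{thm:main}.
If instead $p=1/n$ with $n\ge2$, the sample misses $A$ with probability at least $1/4$, and then $\|\ah-\alpha_0\|^2=1/n$.
Letting $c\to0$ shows that \eqref{eq:cnqs} fails for arbitrarily small $M$.
\end{example}

\subsection{An Exponential Inequality}

Let $T$ be an index set, and let $\F_j=\{f_{jt}:t\in T\}$, $j=1,\ldots,J$, be uniformly bounded families of functions of $w$.
We say that a family $(g_t)_{t\in T}$ is \emph{controlled} by $\F_1,\ldots,\F_J$ if
\[
|g_t(w)-g_s(w)|\le\sum_{j=1}^J|f_{jt}(w)-f_{js}(w)|\quad\text{for all }s,t,w.
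\]
Theorem \ref{thm:main} needs only $J=2$.

\begin{lemma}\label{lem:exp}
Let $(g_t)$ be bounded functions controlled by $\F_1,\ldots,\F_J$, with $g_t\le1$ and $\E[e^{g_t(W)}]\le1$ for every $t$. Then
\[
\ln\E\exp\Big(\sup_{t\in T}\sum_{i=1}^n g_t(W_i)\Big)\le 3\cdot2^J\,n\sum_{j=1}^J\R(\F_j).
\]
\end{lemma}

The lemma is applied to excess losses $\ell_t$ whose means are positive.
It shows that their sample averages are likely to be positive simultaneously.

\begin{corollary}\label{cor:tail}
Let $(\ell_t)$ be controlled by $\F_1,\ldots,\F_J$. Suppose that, for some $b,\mu>0$ and every $t$,
\[
|\ell_t|\le b,\qquad \E[\ell_t]\ge\mu,\qquad \E[\ell_t^2]\le b\mu,\qquad
\sum_{j=1}^J\R(\F_j)\le\frac{\mu}{12\cdot2^J}.
\]
Then $\Pr(\En[\ell_t]\le0\text{ for some }t)\le\exp(-n\mu/(8b))$.
\end{corollary}

\section{Riesz Regression for Generalized Regressions}\label{sec:gen}

\subsection{Linear Effects}

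For a generalized regression the objective contains a weight $v_\rho(X)\le0$.
Now $\alpha_0$ minimizes $\E[-2m(W,\alpha)-v_\rho(X)\alpha(X)^2]$ over a closed linear space containing $\A$.
We use only the first order condition, and we allow it to hold up to an error:
\begin{equation}\label{eq:foc}
\big|\E[m(W,h)+v_\rho(X)\alpha_0(X)h(X)]\big|\le\epsilon_{mn}\|h\|\quad\text{for all }h\in\A-\alpha_* .
\end{equation}
For linear effects $\epsilon_{mn}=0$.
The weight is estimated by a member $\hat v_\rho$ of a class $\V$ of functions of $W$, and
\[
\ah\in\arg\min_{\alpha\in\A}\En[-2m(W,\alpha)-\hat v_\rho(W)\alpha(X)^2].
\]
Write $\|v-v_\rho\|_X=\|\E[v(W)\mid X]-v_\rho(X)\|$ and $\sqrt{\V}=\{\sqrt{|v|}:v\in\V\}$.
A product of classes consists of all products of their members.

\begin{assumption}\label{a:wbdd}
The members of $\st(\sqrt{\V}\cdot(\A-\alpha_*))$ and $\st(m\circ(\A-\alpha_*))$ are bounded by $1$ in absolute value, and both classes have critical radius at most $\delta_n$.
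\end{assumption}

\begin{assumption}\label{a:curv}
The function $v_\rho$ and the members of $\V$ and $\A$ are bounded in absolute value by $B\ge1$.
For some $\lambda\in(0,1]$, $-\E[v_\rho h^2]\ge\lambda\|h\|^2$ for all $h\in\A-\alpha_*$.
\end{assumption}

These are the conditions of CNQS, together with the bound on $\A$ that their proof uses.
The next condition matters only when $\hat v_\rho$ and $\ah$ are computed from the same observations.

\begin{assumption}\label{a:same}
One of the following holds:
(i) $\V$ has one element;
(ii) the members of $\V$ are nonpositive and include the constant $-1$;
(iii) $\st(\V\cdot(\A-\alpha_*))$ also has critical radius at most $\delta_n$.
\end{assumption}

\begin{theorem}\label{thm:weighted}
Suppose that \eqref{eq:foc} and Assumptions \ref{a:cont} and \ref{a:wbdd}--\ref{a:same} hold, with $M\ge1$.
There is $C$ depending only on $B$ such that for each $\zeta\in(0,1/2]$, with probability at least $1-\zeta$,
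\[
\|\ah-\alpha_0\|^2\le C\Big(\frac{M\delta_n^2}{\lambda^2}+\frac{\|\alpha_*-\alpha_0\|^2}{\lambda}
+\frac{\|\hat v_\rho-v_\rho\|_X^2+\epsilon_{mn}^2}{\lambda^2}+\frac{M\ln(1/\zeta)}{\lambda^2 n}\Big).
\]
In case (i), the critical radius of $\st(\A-\alpha_*)$ may be used in place of that of $\st(\sqrt{\V}\cdot(\A-\alpha_*))$.
\end{theorem}

If $\hat v_\rho$ comes from an independent sample, conditioning on that sample gives case (i).
The estimated weight may change sign, so the objective need not be convex.
For this reason the proof applies Corollary \ref{cor:tail} to dyadic shells rather than to one sphere.

Theorem 3.2 of CNQS is printed with $\lambda n$ in the last denominator, although their proof gives $\lambda^2n$.
It also has no counterpart of Assumption \ref{a:same}.
The following examples account for these two differences.
In both, $\A$ consists of the constants in $[-1,1]$, $\alpha_0=\alpha_*=0$, $M=B=1$ and $\delta_n=n^{-1/2}$.

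\begin{example}[The Power of $\lambda$]
Let $X$ be constant, $Y$ a uniform sign, $m(W,\alpha)=Y\alpha$ and $\hat v_\rho=v_\rho=-\lambda$.
Then $\ah$ is $\En[Y]/\lambda$ truncated to $[-1,1]$, so $n\lambda^2\ah^2$ converges in law to $\chi^2_1$.
The printed bound would give $\Pr(\chi_1^2>C+C\lambda\ln(1/\zeta))\le\zeta$.
Letting $\lambda\to0$ and then $\zeta\to0$ yields a contradiction.
\end{example}

\begin{example}[Weights from the Same Sample]
Let $X$ be uniform on $n^2$ points, $m=0$ and $v_\rho=-1$, so that $\lambda=1$.
Let $\V$ be all functions of $X$ with values $\pm1$, so that $\sqrt{\V}=\{1\}$.
Set $\hat v_\rho=1$ at the sample points and $\hat v_\rho=-1$ elsewhere.
Then $\|\hat v_\rho-v_\rho\|_X^2\le4/n$ and the bound is $O(1/n)$ for fixed $\zeta$.
But the sample objective is $-\alpha^2$, so $\|\ah-\alpha_0\|=1$.
Thus Assumption \ref{a:same} cannot simply be omitted.
We do not claim that it is the weakest repair.
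\end{example}

\subsection{Nonlinear Effects}

For a nonlinear effect, $\alpha_0$ is defined with a Gateaux derivative $D(w,\cdot)$ in the role of $m$, and $\ah$ uses an estimate $\hat D$.
Suppose that $\hat D$ comes from an independent sample and that $|\E[\hat D(W,h)-D(W,h)]|\le\epsilon_{mn}\|h\|$.
Conditionally on that sample, \eqref{eq:foc} holds with $m=\hat D$.
Theorem \ref{thm:weighted} for this $m$ gives the bound in Theorem 3.4 of CNQS, with the same qualifications.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
By monotone convergence we may take $T$ finite.
Put $\kappa=3\cdot2^J$ and $Z_t=\kappa\sum_{j=1}^J\sigma_jf_{jt}(W)$.
Let $(Z_{it})_{t\in T}$, $i=1,\ldots,n$, be independent copies of $(Z_t)_{t\in T}$, independent of the sample.
We show by induction on $n$ that for every $a\in\mathbb R^T$,
\begin{equation}\label{eq:ind}
\ln\E\exp\max_t\Big\{a_t+\sum_{i=1}^ng_t(W_i)\Big\}\le\E\max_t\Big\{a_t+\sum_{i=1}^nZ_{it}\Big\}.
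\end{equation}
This suffices, because at $a=0$ the right side is at most $\kappa n\sum_j\R(\F_j)$.

Let $n=1$.
Adding a constant to $a$ changes both sides equally, so assume $\max_ta_t=a_s=0$. Define
\[
U=\max_t\{a_t+g_t(W)\},\qquad G=\max_t\{a_t+Z_t-Z_s\}.
\]
Then $g_s(W)\le U\le1$ and $G\ge0$.
The exponential has slope less than $3$ on $(-\infty,1]$, so
\[
\ln\E[e^U]\le\E[e^U]-1\le\E[e^U-e^{g_s(W)}]\le3\E[U-g_s(W)].
\]
Condition on $W$ and let $t$ attain the maximum in $U$.
With probability at least $2^{-J}$ we have $\sigma_j(f_{jt}(W)-f_{js}(W))\ge0$ for all $j$.
In that event, since $a_t\le0$,
\[
G\ge a_t+\kappa\,(g_t(W)-g_s(W))\ge\kappa\,(U-g_s(W)).
\]
As $G\geq0$ always, it follows that $3\E[U-g_s(W)]\le\E[G]$.
Because $\E[Z_s]=0$, this proves \eqref{eq:ind} for $n=1$.

For $n>1$, set $S_t=\sum_{i<n}Z_{it}$ and
\[
\Phi(w,S)=\max_t\{a_t+S_t+g_t(w)\},\qquad c(S)=\ln\E_W[e^{\Phi(W,S)}],
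\]
where a subscript indicates the variable integrated.
Condition on $W_n$ and apply the induction hypothesis with $a_t+g_t(W_n)$ in place of $a_t$.
This bounds the left side of \eqref{eq:ind} by $\ln\E_W\exp\E_S[\Phi(W,S)]$.
That quantity is at most $\E[c(S)]$, since Jensen's inequality gives
\[
\E_W\exp\E_S[\Phi(W,S)-c(S)]\le\E_S\E_W[e^{\Phi(W,S)-c(S)}]=1.
\]
Finally, the case $n=1$ with $a+S$ in place of $a$ bounds $\E[c(S)]$ by the right side of \eqref{eq:ind}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
Let $g_t=\mu/(4b)-\ell_t/(2b)$, which is at most $1$ because $\mu\le b$.
From $e^{-x}\le1-x+x^2$ for $|x|\le1$ we get
\[
\E[e^{g_t}]\le e^{\mu/(4b)}\Big(1-\frac{\mu}{2b}+\frac{\mu}{4b}\Big)\le1.
\]
The $g_t$ are controlled by the families $\F_j/(2b)$, so Lemma \ref{lem:exp} gives $\ln\E\exp\sup_t\sum_ig_t(W_i)\le n\mu/(8b)$.
If some $\En[\ell_t]\le0$, this supremum is at least $n\mu/(4b)$.
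Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume $K<\infty$.
Let $B=1+\|\alpha_0\|_\infty$, which bounds every member of $\A$, and let
\[
r=4\|\alpha_*-\alpha_0\|+576K\delta_n+12K\sqrt{\ln(1/\zeta)/n}.
\]
It is enough to show that $\Pr(\|\ah-\alpha_*\|>r)\le\zeta$. Define
\[
\ell_h=-2m(\cdot,h)+(\alpha_*+h)^2-\alpha_*^2,\qquad
T=\Big\{\frac{r(\alpha-\alpha_*)}{\|\alpha-\alpha_*\|}:\alpha\in\A,\ \|\alpha-\alpha_*\|>r\Big\}.
\]
The map $h\mapsto\En[\ell_h]$ is convex, zero at $0$, and nonpositive at $\ah-\alpha_*$.
So $\|\ah-\alpha_*\|>r$ implies $\En[\ell_h]\le0$ for some $h\in T$.
We check the conditions of Corollary \ref{cor:tail} with $J=2$, $\mu=r^2/2$ and $b=8K^2$.

Each $h\in T$ equals $h_1-h_2$, where $h_1=\xi(\alpha-\alpha_0)$, $h_2=\xi(\alpha_*-\alpha_0)$ and $\xi\in[0,1]$.
Here $\|h_2\|\le r/4$, hence $\|h_1\|\le5r/4$, and $\|m(\cdot,h_k)\|\le K\|h_k\|$.
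Assumption \ref{a:bdd} and \eqref{eq:scale} therefore give
\[
|h|\le2,\qquad|m(\cdot,h)|\le2,\qquad\R(T)\le\tfrac32r\delta_n,\qquad\R(m\circ T)\le\tfrac32Kr\delta_n .
\]
For $h,h'\in T\cup\{0\}$, the functions $\alpha_*+h$ and $\alpha_*+h'$ are convex combinations of members of $\A$, so
\[
|\ell_h-\ell_{h'}|\le2|m(\cdot,h)-m(\cdot,h')|+2B|h-h'|.
\]
Thus $(\ell_h)$ is controlled by $2m\circ T$ and $2BT$, whose Rademacher averages sum to at most $6Kr\delta_n\le\mu/48$.
Taking $h'=0$ gives $|\ell_h|\le4+4B\le b$ and $\E[\ell_h^2]\le4K^2r^2=b\mu$.
By \eqref{eq:riesz} and the Cauchy--Schwarz inequality,
\[
\E[\ell_h]=\|h\|^2+2\E[(\alpha_*-\alpha_0)h]\ge r^2-2r\|\alpha_*-\alpha_0\|\ge\mu .
\]
Corollary \ref{cor:tail} now gives $\Pr(\|\ah-\alpha_*\|>r)\le\exp(-nr^2/(128K^2))\le\zeta$.
To obtain \eqref{eq:cnqs}, square the bound and note that $K^2\le(1+B)^2M$ when $M\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weighted}]
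The constants $C_1,C_2,C_3$ below depend only on $B$.
For $t=(h,v)\in(\A-\alpha_*)\times\V$ define
\[
\ell_t=-2m(\cdot,h)-v\,(2\alpha_*+h)h .
\]
Then $\En[\ell_t]\le0$ at $t=(\ah-\alpha_*,\hat v_\rho)$.
Both $|h|$ and $|2\alpha_*+h|$ are at most $2B$.

We first bound the mean.
Let $d=\alpha_*-\alpha_0$.
Using $h^2+2dh\ge h^2/2-2d^2$, condition \eqref{eq:foc}, and iterated expectations in the last term,
\begin{align*}
\E[\ell_t]&=-\E[v_\rho(h^2+2dh)]-2\E[m(W,h)+v_\rho\alpha_0h]-\E[(v-v_\rho)(2\alpha_*+h)h]\\
&\ge\frac\lambda2\|h\|^2-2B\|d\|^2-2\big(\epsilon_{mn}+B\|v-v_\rho\|_X\big)\|h\| .
\end{align*}
Hence $\E[\ell_t]\ge\lambda\|h\|^2/4$ whenever
\[
\|h\|>\Delta(v):=4\sqrt{B/\lambda}\,\|d\|+16\big(\epsilon_{mn}+B\|v-v_\rho\|_X\big)/\lambda .
\]

Next we bound the increments.
Write $f=\sqrt{|v|}\,h$ and $q=vh$, with primes for a second index $t'$, and recall that $|f|\le1$.
At each point $w$,
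\[
|vh^2-v'h'^2|\le2|f-f'|+2B|q-q'|.
\]
Indeed, if $vv'\ge0$ the left side is $|f^2-f'^2|\le2|f-f'|$.
Otherwise it is $f^2+f'^2$.
This is at most $|f|+|f'|=|f-f'|$ when $hh'\le0$, and at most $2B(|q|+|q'|)=2B|q-q'|$ when $hh'>0$.
Therefore
\begin{equation}\label{eq:incr}
|\ell_t-\ell_{t'}|\le2|m(\cdot,h)-m(\cdot,h')|+2|f-f'|+4B|q-q'| .
\end{equation}
In case (iii) of Assumption \ref{a:same} we use \eqref{eq:incr} as it stands.
In case (i), $|q-q'|\le\sqrt B\,|f-f'|\le B|h-h'|$, so the last two terms are bounded by the increments of either $f$ or $h$.
In case (ii), $h$ itself belongs to $\sqrt{\V}\cdot(\A-\alpha_*)$, and
\[
q'-q=\big(\sqrt{|v|}+\sqrt{|v'|}\big)(f-f')-\sqrt{|vv'|}\,(h-h'),
\]
so $|q-q'|\le2\sqrt B\,|f-f'|+B|h-h'|$.
In every case $(\ell_t)$ is controlled by at most three families.
Up to a factor depending on $B$, each lies in a star hull with critical radius at most $\delta_n$, and its member at $t$ has norm at most $B\sqrt M\|h\|$.

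For $r>\delta_n$, let $T_r=\{(h,v):r<\|h\|\le2r,\ \|h\|>\Delta(v)\}$.
On $T_r$ we have $|\ell_t|\le2+4B^3$ and $\|\ell_t\|\le4(\sqrt M+B^2)r$.
So the first three conditions of Corollary \ref{cor:tail} hold with $\mu=\lambda r^2/4$ and $b=C_1M/\lambda$.
By \eqref{eq:scale}, the Rademacher averages of the controlling families over $T_r$ sum to at most $C_2\sqrt M\,r\delta_n$.
Set
\[
r_k=2^k\,\frac{C_3\sqrt M}{\lambda}\Big(\delta_n+\sqrt{\frac{\ln(1/\zeta)}n}\Big),\qquad k=0,1,\ldots
\]
For $C_3$ large enough the fourth condition holds at every $r_k$, and
\[
\Pr(\En[\ell_t]\le0\text{ for some }t\in T_{r_k})\le\exp\Big(-\frac{n\lambda^2r_k^2}{32C_1M}\Big)\le\zeta^{2\cdot4^k}.
\]
These probabilities sum to at most $\zeta^2/(1-\zeta)\le\zeta$.
Outside the union of these events, $(\ah-\alpha_*,\hat v_\rho)$ lies in no $T_{r_k}$, so $\|\ah-\alpha_*\|\le\max\{r_0,\Delta(\hat v_\rho)\}$.
Adding $\|d\|$ and squaring gives the result.
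\end{proof}

\end{document}
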